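# Privacy of Short Anonymized Traces: Shared Information on Sparse Association Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation between users lets an adversary break anonymization with very short traces. We ask how short, and for which users. There are $n$ users with finitely valued samples that are i.i.d. over time. Their joint law is known to the adversary and is arbitrary, except that its association (dependency) graph has bounded average degree. Pseudonyms change every $m=O(\log n)$ samples.

First, we determine to within $o(n\log n)$ the information that the anonymized traces carry about the users' identities. It is a minimum over partitions of the users, attained by the *clusters*: the maximal sets whose secret-key capacity is at least $(\log n)/m$. Next, we show that leaking a vanishing fraction of the samples exposes almost all users in clusters of unbounded size. With slightly longer traces no leak is needed, provided degrees are bounded, marginals are random and the targeted set is expanding. Finally, with slightly shorter traces, perfect privacy holds for almost all users who, along with their neighbors, have bounded clusters and bounded degrees. This requires no obfuscation.

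**Index Terms:** Information-theoretic privacy, anonymization, inter-user correlation, shared information, Dilworth truncation.

## I. Introduction

A service that collects user data can limit statistical matching by changing pseudonyms. Frequent changes reduce utility, so its designer needs to know how long a pseudonym can safely be kept.

For $n$ independent users with $r$ states, perfect privacy holds for traces of length nearly $n^{2/(r-1)}$ [3]. Takbiri, Houmansadr, Goeckel and Pishro-Nik [1], [2] showed that correlation changes this drastically. A group of $s$ dependent users is exposed by slightly more than $n^{2/((r-1)s)}$ samples. Moreover, $(\log n)^3$ samples reveal the association graph, which can by itself identify everyone. Their privacy guarantee covers groups of at most two users and relies on obfuscation. This leaves open what anonymization achieves in a large connected network.

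We study this question at the scale $m=\Theta(\log n)$, for every joint law whose association graph has bounded average degree. Samples are i.i.d. over time, and the adversary knows the law. The governing quantity is the *shared information* of a set of users, which is the rate at which they could extract a common secret key from their data [9], [10].

We first compute the total information leaked about identities (Theorem 1). Next, we show that a vanishing amount of side information exposes almost all users in any unbounded set that could extract a key of $\log n$ nats (Theorem 2). On bounded-degree expanding sets with random marginals, statistical matching replaces the side information (Theorem 3). Finally, we prove a matching privacy guarantee away from such sets and from users of high degree (Theorem 4). On regular expanders with independent edge correlations, the two sides meet in a sharp threshold (Corollary 1).

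The closest earlier results concern more restricted dependence. Independent correlated pairs are treated in [4], [5]. Wang and Hu [6] showed that shared information governs almost exact matching of independent objects seen in several Gaussian views. Random jigsaw puzzles have independent edge labels on a grid, and are assembled in [7] from windows of bounded size. A related variational formula holds for dense planted subgraphs in independent noise [8]. Our clusters are those of Chan et al. [11], which rest on work of Narayanan [12].

Here the users need not form independent groups, and the edges need not be independent. On an expander, the whole network can also have more shared information than any bounded window. Our proof therefore studies how well one anonymous trace is predicted from a random subset of the others. It draws on the area theorem of coding theory [13] and on the pinning lemma [14].

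## II. Framework

We follow [1], with the differences noted below. The users form the set $V=\{1,\dots,n\}$. Logarithms are natural, and $L=\log n$.

*Data Samples Model:* The sample of user $u$ at time $k$ is $X_u(k)\in\{0,\dots,r-1\}$. The vectors $(X_u(k))_{u\in V}$, $k=1,\dots,m$, are i.i.d. with law $P$. For $B\subseteq V$, we write $X_B$ for one joint sample of the users in $B$, and $\mathbf X_B$ for their full traces.

*Association Graph:* The graph $G$ on $V$ has at most $dn$ edges. Whenever $A$ and $B$ are disjoint and no edge joins them, $X_A$ and $X_B$ are independent. This is the usual notion of a dependency graph, and it is stronger than the pairwise condition in [1]. We write $N[B]$ for $B$ together with its neighbors. The positive integers $r$ and $d$ are fixed, and all error terms are uniform in $P$ and $G$.

*Anonymization Model:* A uniform permutation $\Pi$, independent of the data, assigns pseudonyms. The released data are $\mathbf Y$, where $\mathbf Y_{\Pi(u)}=\mathbf X_u$. The restriction of $\Pi$ to $B$ is $\Pi_B$.

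*Adversary Model:* The adversary sees $\mathbf Y$ and knows $P$, whereas in [1] it knows only $G$ and the marginals. It has side information $W$ only where we say so.

We use the two privacy notions of [1], allowing $o(n)$ exceptional users.

**Definition 1.** Almost all users in $B$ have *perfect privacy* if
$$\frac1m\sum_{k=1}^m\sum_{u\in B}I(X_u(k);\mathbf Y,W)=o(n).$$
Almost all users in $B$ have *no privacy* if some estimates based on $(\mathbf Y,W)$ satisfy
$$\frac1m\sum_{k=1}^m\sum_{u\in B}\Pr\big(\hat X_u(k)\ne X_u(k)\big)=o(n).$$

**Definition 2.** For a partition $\mathcal P$ of $B$, let $D(\mathcal P)=\sum_{C\in\mathcal P}H(X_C)-H(X_B)$. The *shared information* of $B$ is
$$\mathrm{SI}(B)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},$$
with $\mathrm{SI}(B)=\infty$ for singletons. The *$\gamma$-clusters* are the maximal sets with $\mathrm{SI}(B)\ge\gamma$. The *core* $S(\gamma,K)$ consists of the users whose $\gamma$-cluster has more than $K$ members or whose degree exceeds $K$.

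The following facts are known [11], [12].

**Lemma 1.** The $\gamma$-clusters partition $V$, and this partition minimizes $\sum_C(H(X_C)-\gamma)$. If the clusters cut a nonempty set $B$ into a partition $\mathcal P$ with $j$ parts, then $D(\mathcal P)\le\gamma(j-1)$.

*Proof.* Take a minimizing partition with the fewest parts. Splitting a part does not lower the sum, so each part has $\mathrm{SI}\ge\gamma$. Merging $j\ge2$ parts raises the sum, so those parts have $D<\gamma(j-1)$. Since $D$ is a divergence, data processing gives the same strict bound for their intersections with any $B$ that meets exactly these parts. Such a $B$ has $\mathrm{SI}(B)<\gamma$, so the parts are the clusters. ∎

## III. Impact of Correlation on the Information Leaked

**Theorem 1.** For the above model, if $m\le t\log n$ for a fixed $t$, then
$$I(\Pi;\mathbf Y)=\min_{\mathcal P}\Big\{mD(\mathcal P)+(n-|\mathcal P|)\log n\Big\}+o(n\log n),$$
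where $\mathcal P$ ranges over all partitions of $V$. The minimum is attained by the $\gamma$-clusters with $\gamma=(\log n)/m$.

*Discussion:* The term $(n-|\mathcal P|)\log n$ is the information needed to assemble each cluster from its anonymous traces. The term $mD(\mathcal P)$ is the dependence left between clusters. The minimization is known as Dilworth truncation.

Some restriction on the graph is necessary. If all users hold the same fair bit, then $I(\Pi;\mathbf Y)=0$, while the minimum has order $n\log n$ for $m=\Theta(\log n)$.

Independent memoryless obfuscation through known channels preserves $G$. The theorem therefore also applies to such obfuscated traces, with entropies computed from their law.

## IV. Loss of Privacy Inside the Core

### A. Arbitrary Sparse Graphs

**Theorem 2.** Fix $\gamma>0$, let $K_n\to\infty$, and put $S=S(\gamma,K_n)$. For the above model, if $m\ge(\log n)/\gamma$ and $m=O(\log n)$, then
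$$H(\Pi_S\mid\mathbf Y)=o(n\log n).$$
Moreover, there is a sequence $\beta_n\to0$ with the following property. If $W$ reveals each sample with its owner's name, independently with probability $\beta_n$, then almost all users in $S$ have no privacy. This $W$ has entropy $o(n\log n)$.

*Discussion:* Exact knowledge of $P$ is not essential for the entropy bound. If the law is a random $\Theta$ hidden from the adversary, the equivocation of a fixed set $B$ increases by $I(\Pi_B;\Theta\mid\mathbf Y)\le I(\mathbf X_V;\Theta)$. This is $O(n\log\log n)$ whenever $O(n)$ counts over the $m$ times form a sufficient statistic.

### B. Statistical Matching on Expanding Sets

As in [1], we now let the marginals be random. Fix a set of states $\mathcal X_1$. After $G$ is chosen, the numbers $p_u=P(X_u\in\mathcal X_1)$ are drawn independently from a fixed bounded density. The law $P$ is any law with these marginals and with association graph $G$.

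Fix $\kappa>0$, and call an edge $uv$ *strong* if $I(X_u;X_v)\ge\kappa$. A set $U$ is *$\kappa$-expanding* if every $B\subseteq U$ with $|B|\le\log n$ has at least $\kappa|B|$ strong edges to $U\setminus B$.

**Theorem 3.** Fix $\gamma,\varepsilon,\kappa>0$ and let $K_n\to\infty$. Suppose that $G$ has bounded maximum degree and that the marginals are random as above. Let $U\subseteq S(\gamma,K_n)$ be a $\kappa$-expanding set, which may depend on $P$. If $m\ge(1+\varepsilon)(\log n)/\gamma$, then almost all users in $U$ have no privacy, without side information. Error probabilities are averaged over the marginals.

## V. Achieving Perfect Privacy Outside the Core

**Theorem 4.** Fix $\gamma>0$, $\varepsilon\in(0,1)$ and an integer $K\ge1$. For the model of Section II, let $m=\lfloor(1-\varepsilon)(\log n)/\gamma\rfloor$. Then almost all users outside $N[S(\gamma,K)]$ have perfect privacy, even against arbitrary side information with $H(W)=o(n\log n)$. Without side information, the same holds for every smaller $m$.

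*Discussion:* Theorems 2 and 4 have the same constant $1/\gamma$ and allow the same amount of side information. The neighbors of the core cannot in general be protected, since exposing $v$ leaks $I(X_u;X_v)$ about a neighbor $u$.

For an example, let $G$ be $\Delta$-regular and $\Delta$-edge-connected, with edge expansion bounded away from zero. For fixed $\Delta\ge3$, a random regular graph has these properties with high probability [16], [17]. Each edge $uv$ carries an independent pair $(\xi_{uv},\xi_{vu})$ from a fixed finite law with mutual information $w>0$. The sample of user $u$ consists of her $\Delta$ variables $\xi_{uv}$ and an independent Bernoulli$(p_u)$ bit. The $p_u$ are random as in Section IV-B.

**Corollary 1.** For this model, let
$$m^*=\frac{2\log n}{\Delta w},$$
and fix $\varepsilon\in(0,1)$. Without side information, almost all users have perfect privacy if $m\le(1-\varepsilon)m^*$, and almost all have no privacy if $m\ge(1+\varepsilon)m^*$.

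*Proof.* Here $D(\mathcal P)$ is $w$ times the number of edges between parts. A partition of $V$ into $j\ge2$ parts cuts at least $j\Delta/2$ edges. Hence $\mathrm{SI}(V)\ge\Delta w/2$, and Theorem 3 applies with $U=V$.

A nonempty proper subset $B$ spans at most $\Delta(|B|-1)/2$ edges, and $V$ spans $\Delta n/2$. Partitioning into singletons gives $\mathrm{SI}(B)\le\frac{\Delta w}{2}\cdot\frac n{n-1}$ whenever $|B|\ge2$. So $S(\gamma,\Delta)$ is eventually empty for each $\gamma>\Delta w/2$, and Theorem 4 applies. ∎

Isolated pairs with the same edge law become matchable at $m=(\log n)/w$ [5]. The network is thus exposed with fewer samples than such pairs, by a factor of $\Delta/2$.

## VI. Conclusion

For traces of logarithmic length on sparse association graphs, shared information determines the leakage about identities to first order. It also separates protected from exposed users when the adversary has a vanishing rate of side information.

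Two questions remain. We removed the side information only for expanding sets, and the case of a general core is not settled here. Our statements also allow $o(n)$ exceptional users, so they do not locate the first exposure.

## Appendix A: A Lower Bound on the Entropy of Anonymized Traces

Put $h(B)=mH(X_B)+|B|L$. For $A\subseteq V$, possibly empty, let
$$\Lambda_A=\min\sum_{C\in\mathcal P}\big(h(C)-L\big),$$
where the minimum is over partitions of $V$ in which $A$ lies inside one part.

**Proposition 1.** If $m\le tL$, then $H(\mathbf Y,\Pi_A)\ge\Lambda_A-o(nL)$, uniformly in $A$.

We will show that few pairs of traces help to predict each other, so it costs little to disclose which of those pairs are true neighbors. We merge these neighbors and repeat. When few are left, the merged pieces have essentially their full entropy.

### A. Decompositions and Views

Let $Z_u=(\Pi(u),\mathbf X_u)$. These values are distinct, and $\mathbf Y$ is equivalent to the unordered set $\{Z_u\}$. Each $Z_u$ takes at most $e^{bL}$ values, where $b=1+t\log r$.

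Let $R$ be the law that $Z$ would have if the pseudonyms were i.i.d. uniform. Under $R$, nonadjacent sets of users are independent and $Z_B$ has entropy $h(B)$. The true law has divergence $\log(n^n/n!)\le n$ from $R$.

For fixed $B$ and $u\notin B$, the variable $-\log R(Z_u\mid Z_B)$ is $L$ plus a sum of $m$ i.i.d. terms, whose variance is bounded in terms of $r$. Therefore
$$\mathbb E\,\big|-\log R(Z_u\mid Z_B)-h(B\cup u)+h(B)\big|=O(\sqrt L).\tag{1}$$

Fix an integer $K\ge1$ and $\delta\in(0,1)$. Implied constants below may depend on them. Users of degree above $K$ are *hubs*, and there are at most $2dn/K$ of them.

A *decomposition* $\mathcal D=(\Sigma,\mathcal C)$ consists of a set $\Sigma$ containing $A$ and the hubs, and a partition $\mathcal C$ of $V\setminus\Sigma$ into connected *pieces* of at most $K$ users. It has two kinds of *items*:

- Each piece $C$ is an item. Its value is the tuple $Z_C$, listed in increasing order of users but without their names.
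- Each non-hub $v\in\Sigma$ is a *named* item, with value $(v,Z_v)$.

Let $\mathcal M$ be the unordered set of all values. The *view* is $\mathcal V=(\mathcal D,\mathcal M)$.

We allow $\mathcal D$ to be random and to depend on $Z$. Let $Q$ be the conditional law of $Z$ given $\mathcal D$. There are at most $2^{(d+1)n}$ decompositions, so
$$\mathbb E\,\mathrm{KL}(Q\|R)\le H(\mathcal D)+n=O(n).\tag{2}$$

### B. Few Pairs Are Influential

Condition on $\mathcal D$, and put $\rho(M)=Q(M\subseteq\mathcal M)$. The size of $\mathcal M$ is now fixed, so
$$\sum_{z\notin M}\rho(M\cup z)=(|\mathcal M|-|M|)\,\rho(M).\tag{3}$$
For a set $T$ of items with value set $M$, let $F(T)=-\log\rho(M)$. For distinct items $i,j\notin T$, define
$$\nabla_iF(T)=F(T\cup i)-F(T)\ge0,\qquad \iota_{ij}(T)=\nabla_iF(T)-\nabla_iF(T\cup j).$$

We sample items independently of $Z$. Each named item belongs to $T_0$ independently with probability $1-\delta$. Every item outside $T_0$ arrives at an independent uniform time in $[0,1]$. Let $T_\tau$ be the set present at time $\tau$. Given $T_0$, Russo's formula states that for any set function $\Psi$,
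$$\frac{d}{d\tau}\mathbb E\,\Psi(T_\tau)=\sum_{i\notin T_0}\mathbb E\,\nabla_i\Psi(T_\tau\setminus i).\tag{4}$$

An ordered pair of distinct items $i,j\notin T_\tau$ is *influential* if $\iota_{ij}(T_\tau)\ge2$.

**Lemma 2.** If $\tau$ is uniform on $[0,1]$, the expected number of influential pairs is at most $n+bnL$.

*Proof.* Condition on $T_0$. Sums over $i,j$ run over ordered pairs of distinct items outside $T_\tau$.

Fix $\tau$, and let $M$ be the value set of $T_\tau$. Its probability given $\mathcal M$ is the same for every $\mathcal M\supseteq M$. So, given $M$, the law of $\mathcal M$ is $Q(\,\cdot\mid M\subseteq\mathcal M)$. With $k=|\mathcal M|-|M|$, identity (3) gives
$$\mathbb E\Big[\sum_{i,j}e^{-\iota_{ij}}\Bigm|M\Big]=\sum_{z\ne z'}\frac{\rho(M\cup\{z,z'\})}{\rho(M)}\cdot\frac{\rho(M\cup z)\,\rho(M\cup z')}{\rho(M\cup\{z,z'\})\,\rho(M)}\le k^2.$$
The sum is over $z,z'\notin M$ with $\rho(M\cup\{z,z'\})>0$. There are $k(k-1)$ pairs of items, so $\mathbb E\sum_{i,j}(e^{-\iota_{ij}}-1)\le n$.

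Now let $f(\tau)=\mathbb EF(T_\tau)$. Differentiating (4) again gives $\mathbb E\sum_{i,j}\iota_{ij}=-(1-\tau)^2f''(\tau)$. Since $f'\ge0$,
$$-\int_0^1(1-\tau)^2f''(\tau)\,d\tau=f'(0)-2\int_0^1(1-\tau)f'(\tau)\,d\tau\le f'(0).$$
All items of $T_0$ are named, so $\nabla_iF(T_0)\le-\log Q(Z_i\mid Z_{T_0})$. Hence $f'(0)\le\sum_iH_Q(Z_i)\le bnL$.

Add the two bounds. The function $x+e^{-x}-1$ is nonnegative everywhere and exceeds $1$ for $x\ge2$, which proves the lemma. ∎

### C. Merging Influential Neighbors

A *link* is an influential pair $(C,j)$ in which $C$ is a piece and $j$ is adjacent to $C$ in $G$. Let $\lambda$ be the expected number of links, averaging also over $\mathcal D$ and uniform $\tau$.

**Lemma 3.** There is a random decomposition with $\lambda\le n/\sqrt L$ and
$$H(\mathcal V)\le H(\mathbf Y,\Pi_A)+(2d+1)nL/K+o(nL).$$

*Proof.* Start with singleton pieces and with $\Sigma$ consisting of $A$ and the hubs. This view has entropy at most $H(\mathbf Y,\Pi_A)+2dnL/K$.

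While $\lambda>n/\sqrt L$, perform the following round. Draw fresh $\tau$ and $T_\tau$, and form the connected components of the items under the links. A component with no named item and at most $K$ users becomes a piece. The users of all other components join $\Sigma$. Then recompute $Q$, conditioning only on the new decomposition.

A piece is adjacent to at most $K^2$ items, so a round lowers the expected number of pieces by at least $\lambda/(2K^2)$. There are therefore at most $2K^2\sqrt L$ rounds.

The new view can be computed from the old one and the following data.

1. *Which values belong to $T_\tau$.* This costs $O(n)$ nats. Since $\rho$ is known, it determines which pairs of values are influential.
2. *Which influential pairs are links.* There are at most $\ell=2dn$ links. Choosing them among $\nu$ pairs costs at most $\ell\log(e(1+\nu/\ell))$. By Lemma 2 and concavity, the mean cost is $O(n\log L)$.
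3. *For each link, one edge joining its items.* We give the position of each endpoint in its tuple and its rank among the neighbors of the other endpoint. This costs $O(n)$ in total. The name of one user in a component now determines all names in it.
4. *The new decomposition and the order within each new piece.* This costs $O(n)$.
5. *One name in each component that has more than $K$ users and no named item.* Each name costs $L$.

A user joins $\Sigma$ only once, so the last cost totals at most $nL/K$ over all rounds. The other costs total $O(n\sqrt L\log L)$. ∎

### D. Entropy When Few Links Remain

**Lemma 4.** If $\lambda\le n/\sqrt L$, then
$$H(\mathcal V)\ge\mathbb E\Big[H_Q(Z_\Sigma)+\sum_{C\in\mathcal C}(h(C)-L)\Big]-2b\Big(\delta+\frac dK\Big)nL-o(nL).$$

*Proof.* We have $H(\mathcal V)\ge H(\mathcal M\mid\mathcal D)=\mathbb EF(T_1)$. Increments of $F$ are nonnegative, so (4) gives
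$$\mathbb EF(T_1)\ge\mathbb EF(T_0)+\mathbb E\int_0^{1-\delta}\sum_{C\in\mathcal C}\nabla_CF(T_\tau\setminus C)\,d\tau.\tag{5}$$
On average $T_0$ omits at most $(\delta+2d/K)n$ users of $\Sigma$. Hence
$$\mathbb EF(T_0)=\mathbb EH_Q(Z_{T_0})\ge\mathbb EH_Q(Z_\Sigma)-(\delta+2d/K)\,bnL.\tag{6}$$

Fix $\mathcal D$, a piece $C$ and $\tau\le1-\delta$. Let $j_1,\dots,j_q$ be the items adjacent to $C$, so that $q\le K^2$. For $0\le l\le q$, put
$$T^l=T_\tau\setminus\{C,j_1,\dots,j_l\}.$$
Items are absent from $T_\tau$ independently, each with probability at least $\delta^2$. So $T^l$ has the law of $T_\tau$ conditioned on an event of probability at least $c=\delta^{2K^2+2}$.

Let $\mathcal E_C$ be the event that $\iota_{Cj_l}(T^l)\ge2$ for some $l\ge1$. By the preceding observation,
$$\mathbb E\int_0^{1-\delta}\sum_C\mathbf 1_{\mathcal E_C}\,d\tau\le\lambda/c.\tag{7}$$
Each $T^{l-1}$ equals $T^l$ or $T^l\cup j_l$. Outside $\mathcal E_C$, telescoping therefore gives $\nabla_CF(T^0)\ge\nabla_CF(T^q)-2K^2$.

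Let $M$ be the value set of $T^q$. Put $g(z)=\rho(M\cup z)/(n\rho(M))$ for $z\notin M$, and $g(z)=0$ otherwise. By (3), $\sum_zg(z)\le1$. Also $\nabla_CF(T^q)=-\log g(Z_C)-L$. Define
$$e_C=\log^+\frac{g(Z_C)}{R(Z_C)},\qquad e'_C=\big|\log R(Z_C)+h(C)\big|.$$
Then
$$\nabla_CF(T^0)\ge h(C)-L-e_C-e'_C-2K^2-KbL\,\mathbf 1_{\mathcal E_C}.\tag{8}$$
On $\mathcal E_C$ this holds because the right side is nonpositive.

To bound $e_C$, let $\Psi(T)$ be the divergence of the law of $Z_T$ under $Q$ from its law under $R$. Its increments are nonnegative. No item of $T^q$ is adjacent to $C$, so $R(Z_C\mid Z_{T^q})=R(Z_C)$. Apply the Donsker–Varadhan inequality conditionally on $Z_{T^q}$, which determines $g$. Since $\sum_z\max\{R(z),g(z)\}\le2$, we get
$$\mathbb E_Q\,e_C\le\nabla_C\Psi(T^q)+\log2.$$
The conditioning observation and (4) give, for fixed $\mathcal D$,
$$\int_0^{1-\delta}\sum_C\mathbb E\,\nabla_C\Psi(T^q)\,d\tau\le\frac1c\int_0^1\sum_C\mathbb E\,\nabla_C\Psi(T_\tau\setminus C)\,d\tau\le\frac{\mathrm{KL}(Q\|R)}{c}.$$
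By (2), the terms $e_C$ contribute $O(n)$ to (5).

Only $O(n)$ sets can ever be pieces, since pieces are connected, small and free of hubs. Summing over all these sets and using (1) with the chain rule, the terms $e'_C$ contribute $O(n\sqrt L)$. By (7), the last term of (8) also contributes $O(n\sqrt L)$.

Insert (6) and (8) in (5). Stopping the integral at $1-\delta$ loses at most $\delta bnL$, which gives the claim. ∎

### E. Proof of Proposition 1

The set $\Sigma$ depends on the data, so we cannot simply replace $H_Q(Z_\Sigma)$ by $h(\Sigma)$. We use a fixed dual vector instead, constructed by the standard argument for Dilworth truncation [15, Ch. 48].

Treat $A$, if nonempty, as a single element. Choose a coordinatewise maximal real vector $y$ such that $y(B):=\sum_{u\in B}y_u\le h(B)-L$ for all nonempty $B$. Every element lies in a set where equality holds. By submodularity, equality also holds for the union of two such sets that intersect. The maximal ones thus partition $V$, and $y(V)\ge\Lambda_A$.

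We also have $y(B)\le h(B)$ for all $B$. By Edmonds' greedy theorem [15, Ch. 44], any such $y$ is dominated by a convex combination of the vectors
$$y^\prec_u=h(\{v\preceq u\})-h(\{v\prec u\}),$$
where $\prec$ ranges over linear orders. Fix an order, and expand $A$ into consecutive users. Conditioning reduces entropy, and the chain rule for divergence has nonnegative terms, so
$$H_Q(Z_\Sigma)\ge\sum_{u\in\Sigma}H_Q(Z_u\mid Z_{\prec u})\ge\sum_{u\in\Sigma}\mathbb E_Q\big[-\log R(Z_u\mid Z_{\prec u})\big]-\mathrm{KL}(Q\|R).$$
By (1) and (2), $\mathbb EH_Q(Z_\Sigma)\ge\mathbb E\,y^\prec(\Sigma)-O(n\sqrt L)$. Averaging over orders gives the same bound with $y$ in place of $y^\prec$.

Since $h(C)-L\ge y(C)$, the expectation in Lemma 4 is at least $y(V)-o(nL)$. Lemmas 3 and 4 now give
$$H(\mathbf Y,\Pi_A)\ge\Lambda_A-\Big(2b\delta+\frac{2bd+2d+1}{K}\Big)nL-o(nL).$$
Let $n\to\infty$, and then let $K\to\infty$ and $\delta\to0$. ∎

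## Appendix B: Proofs of Theorems 1 and 2

Fix $K$ and a partition $\mathcal P$ of $V$. Let $B$ be the union of its parts with more than $K$ users. We claim that
$$H(\mathbf Y,\Pi_B)\le\sum_{C\in\mathcal P}(h(C)-L)+nL/K+o(nL).\tag{9}$$

There are at most $n/K$ large parts. The pseudonyms and traces of a large part $C$ have entropy at most $h(C)$.

For $s\le K$, suppose $n_s$ parts have size $s$. Their pseudonyms form an unordered set of ordered $s$-tuples. The number of possibilities is at most $n^{sn_s}/n_s!\le e^nn^{(s-1)n_s}$. For each tuple, give the joint type of its traces and their index in the type class. By concavity of entropy, the mean cost for a part $C$ is at most $r^K\log(m+1)+mH(X_C)$. Summing these costs proves (9).

*Proof of Theorem 1.* Since $K$ is arbitrary, (9) and Proposition 1 give
$$H(\mathbf Y)=\Lambda_\emptyset+o(nL).\tag{10}$$
Subtract $H(\mathbf Y\mid\Pi)=mH(X_V)$, and use Lemma 1 to identify the minimizer. ∎

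*Proof of Theorem 2.* Apply (9) to the $(L/m)$-clusters and subtract (10). This gives $H(\Pi_B\mid\mathbf Y)\le nL/K+o(nL)$. Each $\gamma$-cluster lies in an $(L/m)$-cluster. So, for large $n$, every user of $S\setminus B$ has degree above $K$, and
$$H(\Pi_S\mid\mathbf Y)\le(2d+1)nL/K+o(nL).$$
As $K$ is arbitrary, $H(\Pi_S\mid\mathbf Y)\le\eta_n^2nL$ for some sequence $\eta_n\to0$ with $\eta_n\ge1/L$.

The adversary lists the values of $\Pi_S$ with posterior probability at least $e^{-\eta_nnL}$. The list has at most $e^{\eta_nnL}$ members. By Markov's inequality, it contains the true value with probability at least $1-\eta_n$.

Each member gives a guess of $\mathbf X_S$. Take $\beta_n=\eta_n^{1/4}$. A guess with at least $\beta_nnm$ wrong entries agrees with $W$ with probability at most $e^{-\beta_n^2nm}$. By a union bound, with high probability no such guess on the list agrees with $W$. The adversary outputs any listed guess that does agree. Finally, $H(W)=o(nm)$ because $\beta_n\to0$. ∎

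## Appendix C: Proof of Theorem 3

Let $\Delta$ bound the degrees, and fix a small $\theta>0$.

*The attack.* From the first $\lceil L/\gamma\rceil$ samples, form the list of Appendix B and restrict its members to $U$. This gives $e^{o(nL)}$ injections $\phi$ from $U$ to the pseudonyms, including $\Pi_U$ with high probability. Use the next $m'=\lfloor\varepsilon L/(2\gamma)\rfloor$ samples for two kinds of test:

- For $u\in U$, the frequency of $\mathcal X_1$ in trace $\phi(u)$ must be within $\theta$ of $p_u$.
- For a strong edge $uv$ in $U$, traces $\phi(u)$ and $\phi(v)$ must have empirical mutual information at least $\kappa/2$.

Output the candidate that fails the fewest tests. By the law of large numbers, the true candidate fails $o(n)$ tests with high probability.

*The output has few faults.* For a candidate $\phi$, put $\sigma=\Pi^{-1}\circ\phi$. Call $u$ *faulty* if $|p_{\sigma(u)}-p_u|>2\theta$, or if $\sigma$ maps some strong edge $uv$ in $U$ to a nonadjacent pair.

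Condition on $P$, $\Pi$ and the list. The test samples remain i.i.d. with law $P$. Each faulty user has a test that passes with probability at most
$$\max\big\{2e^{-2\theta^2m'},\ (m'+1)^{r^2}e^{-\kappa m'/2}\big\}\le n^{-c_1}$$
for some $c_1>0$ and large $n$, by Hoeffding's inequality and the method of types.

Suppose at least $\theta n$ users are faulty. Degrees are bounded and $\sigma$ is injective, so we can select $c_2\theta n$ of these tests that involve pairwise disjoint, nonadjacent sets of true users. Here $c_2>0$ depends only on $\Delta$. The selected tests are independent, so at least half pass with probability at most $2^nn^{-c_1c_2\theta n/2}$. A union bound over the list shows that, with high probability, the output has fewer than $\theta n$ faulty users.

*Few faults imply few errors.* Delete the faulty users from $U$, and consider the components formed by the strong edges. By expansion, components with at most $L$ users contain at most $\Delta\theta n/\kappa$ users in total.

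Call $u$ *confusable* if some subtree of $G$ containing $u$, with $s$ vertices, has an injective adjacency-preserving map $\sigma'$ into $G$ such that:

- $\sigma'(v)\ne v$ and $|p_{\sigma'(v)}-p_v|\le2\theta$ for every vertex $v$ of the subtree; and
- either $s=\lceil L\rceil$, or $\sigma'(u)$ is within distance $2s$ of $u$.

Every misidentified $u$ in a component with more than $L$ users is confusable. To see this, take a subtree of the component with $\lceil L\rceil$ vertices, containing $u$. If $\sigma$ fixes none of its vertices, use this subtree. Otherwise use the path in it from $u$ to the nearest fixed vertex, with that vertex omitted.

Confusability depends only on $G$ and the marginals. Given $s$ and $\sigma'(u)$, there are at most $(e\Delta^2)^s$ choices of subtree and map. The arcs $v\to\sigma'(v)$ form paths and cycles without loops, so at least $s/3$ of them are vertex-disjoint. Their marginal conditions are independent, and each holds with probability $O(\theta)$. For a constant $c_3$ independent of $\theta$, it follows that
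$$\Pr(u\text{ is confusable})\le n\,(c_3\theta^{1/3})^{\lceil L\rceil}+\sum_{s\ge1}(c_3\theta^{1/3})^s=O(\theta^{1/3})+o(1).$$

The expected number of misidentified users is therefore $O(\theta^{1/3})n+o(n)$. Let $\theta\to0$ sufficiently slowly, and estimate $\mathbf X_u$ by $\mathbf Y_{\phi(u)}$. ∎

## Appendix D: Proof of Theorem 4

Put $S=S(\gamma,K)$. Users outside $N[S]$ have degree at most $K$, so they split into $K+1$ independent sets. It suffices to treat one of them, $U$.

For each $u\in U$, add an auxiliary user $u'$. Her sample equals $X_u(k)$ with probability $\beta$ and is an erasure otherwise, independently of everything else. The constant $\beta>0$ is chosen below. Let $A$ be the set of auxiliary users, and join each $u'$ to $N[\{u\}]$. Since $U$ is independent, this gives an association graph for the enlarged system, with at most $2n$ users and $O(n)$ edges.

Apply Proposition 1 to the enlarged system and the set $A$. Its anonymized data are determined by $\mathbf X_A$, $\mathbf Y$ and the pseudonyms of $A$. Those pseudonyms have entropy at most $|A|L+O(n)$. Write the minimizing partition as a part $A\cup B$, with $B\subseteq V$, together with a partition $\mathcal P$ of $V\setminus B$. We obtain
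$$H(\mathbf X_A,\mathbf Y)\ge H(\mathbf X_A)-mI(X_A;X_B)+h(B)+\sum_{C\in\mathcal P}(h(C)-L)-o(nL).\tag{11}$$

Let the $\gamma$-clusters cut $B$ into nonempty sets $B_1,\dots,B_j$, where $j\ge0$. Lemma 1 and $m\gamma\le(1-\varepsilon)L$ give
$$h(B)\ge\sum_{i=1}^j(h(B_i)-L)+\varepsilon jL.\tag{12}$$

The set $U$ avoids $N[S]$, and users outside $S$ have degree and cluster size at most $K$. Hence
$$|U\cap N[B]|\le(K+1)\,|B\setminus S|\le(K+1)Kj.$$
The auxiliary users $u'$ with $u\notin N[B]$ are jointly independent of $B$ and the other auxiliary users. Therefore $I(X_A;X_B)\le\beta(K+1)Kj\log r$. Choose $\beta$, depending only on $\gamma,\varepsilon,K$ and $r$, so that $mI(X_A;X_B)\le\varepsilon jL$.

The sets $B_i$ and the parts of $\mathcal P$ partition $V$. So (11), (12) and (10) give
$$H(\mathbf X_A,\mathbf Y)\ge H(\mathbf X_A)+\Lambda_\emptyset-o(nL)=H(\mathbf X_A)+H(\mathbf Y)-o(nL).$$
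Thus $I(\mathbf X_A;\mathbf Y)=o(nL)$. The entries of $\mathbf X_A$ are mutually independent, so
$$\beta\sum_{k=1}^m\sum_{u\in U}I(X_u(k);\mathbf Y,W)\le I(\mathbf X_A;\mathbf Y,W)\le o(nL)+H(W).$$
Dividing by $\beta m=\Theta(L)$ proves the first claim. Without $W$, the summands do not depend on $k$, and shortening the traces can only decrease them. ∎
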